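# Minimax Transduction Against the Median Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging an ensemble of binary classifiers matches the mean error of its members, whatever the labels are. We ask how closely their *median* error can be matched using only unlabeled test data. No function of the vote counts comes within a constant factor. A predictor that sees the individual predictions on the whole test set comes within a factor $1+1/\sqrt2$, and cannot always do better than $25/16$. The upper bound improves on the factor $2$ that is optimal in general metric spaces. For the $\beta$-quantile of the errors, individual predictions beat vote counts in the worst case exactly when $1/(1-\beta)$ is not an even integer. We also give an approximation scheme for the minimax rule and extend the analysis to abstention.

## 1 Introduction

An ensemble can be mostly good without being good on average. Some training runs fail, and some members may come from untrusted sources. If 51% of the classifiers are almost perfect and the rest are arbitrary, the average error can be close to $1/2$.

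Balsubramani and Freund [1] study ensemble prediction as a zero-sum game on a known unlabeled test set. Nature chooses labels subject to a bound on the error of the Gibbs classifier, which is the mean error of the members. The minimax strategy rescales the average vote on each example and clips it to $[-1,1]$. The vote counts are all that matter in that game, because they determine the mean error under every labeling.

We replace the mean by the median, or by any higher quantile. The predictor receives no labels and no error bounds, and must compete with that quantile under every labeling at once. How well can it do, and do the vote counts still suffice? Our contributions are:

- Proving that the $\beta$-quantile can be matched within a factor $1+\sqrt{1-\beta}$ for every $\beta>1/2$. The best factor obtainable from vote counts is $\beta/(2\beta-1)$, which diverges at the median.
- Determining every $\beta$ for which vote counts are worst-case optimal. These are $3/4,\,5/6,\,7/8,\dots$
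- Approximating the minimax strategy for any given ensemble, and using it to boost the confidence of a learner without validation labels.
- Showing that abstention can lower the factor to exactly $1$, although it does not help a predictor that sees only vote counts.

We do not determine the worst-case constant at the median exactly. We place it between $1.5625$ and $1.708$.

## 2 Preliminaries

1. **Ensemble and test set.** There are $H$ classifiers, a distribution $\mathbf q$ over them, and $n$ unlabeled examples. We identify a classifier with its predictions $h\in\{-1,1\}^n$. These vectors are the columns of a matrix $\mathbf F$, and $\mathbf a=\mathbf F\mathbf q$ is the *vote vector*.

2. **Error.** A prediction $g$ and a labeling $z$ are vectors in $[-1,1]^n$, whose entries are the means of random binary labels. Vectors in $\{-1,1\}^n$ are *hard*. The error is
$$d(g,z)=\frac1{2n}\sum_{i=1}^n(1-g_iz_i).$$
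This is the probability that independent labels drawn from $g$ and $z$ differ on a random example. So $d$ is symmetric and satisfies the triangle inequality.

3. **Quantile error.** Fix $\beta\in(1/2,1)$, and write $\delta=1-\beta$ and $\kappa=(2\beta-1)/\beta$. Define
$$Q(z)=\min\big\{r:\ \mathbf q\{h:d(h,z)\le r\}\ge\beta\big\}.$$
For $\beta$ sufficiently close to $1/2$, this is the upper median of the errors. Two sets of weight at least $\beta$ intersect, so
$$d(z,z')\le Q(z)+Q(z')\qquad\text{for all } z,z'.\tag{1}$$

4. **Priors.** A *prior* $\pi$ is a finitely supported distribution over labelings. Let $s_i\le1/2$ be the probability under $\pi$ of the less likely label of example $i$. The Bayes error and the expected quantile error are
$$R=\min_g\mathbb E_\pi\, d(g,z)=\frac1n\sum_{i=1}^n s_i,\qquad M=\mathbb E_\pi\, Q(z).$$

## 3 The Quantile Prediction Game

The predictor knows $\mathbf F$, $\mathbf q$ and $\beta$, and faces the following problem.
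$$\begin{aligned}\text{Find: }&\ g\in[-1,1]^n\text{ and the least }V\\ \text{Such that: }&\ d(g,z)\le V\cdot Q(z)\ \text{ for all } z\in[-1,1]^n.\end{aligned}\tag{2}$$
Taking $z=0$ shows that $V\ge1$. Let $c(\beta)$ be the supremum of $V$ over all ensembles and test sets. It is nonincreasing in $\beta$.

### 3.1 Value of the Game

We begin with *voting rules*. These choose $g$ as an arbitrary function of the whole vector $\mathbf a$. All proofs are in the appendices.

**Theorem 1.** *Let $g_i$ be $a_i/(2\beta-1)$ clipped to $[-1,1]$. Then $d(g,z)\le Q(z)/\kappa$ for all $z$. Conversely, for every voting rule and every even $n$, some ensemble and hard labeling have*
$$d(g,z)\ge\frac12,\qquad Q(z)\le\frac\kappa2+\frac1n.$$
*Hence the optimal factor for voting rules is $1/\kappa=\beta/(2\beta-1)$.*

Thus a voting rule can be as bad as a coin flip while the median classifier is nearly perfect.

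For unrestricted predictors, minimax duality (Proposition 11) reduces the game to bounding $R/M$ over priors. The key step shows that one classifier that is good on part of a prior constrains the Bayes error of the whole prior.

**Lemma 2.** *Let $\pi$ be a prior with $R>M$. Let $h$ be a classifier and $A$ a set of labelings with $d(h,z)\le Q(z)$ for all $z\in A$. Put $t=\mathbb E_\pi[Q(z)\mathbf 1_A(z)]$. Then*
$$\pi(A)\,R\,(R-M)\le t\,(R-t).$$

Averaging this inequality over the ensemble gives our main bound.

**Theorem 3.** *For every ensemble and test set, there is a prediction $g$ such that*
$$d(g,z)\le\big(1+\sqrt{1-\beta}\,\big)\,Q(z)\qquad\text{for all } z\in[-1,1]^n.$$
*In particular, some prediction has error at most $1+1/\sqrt2$ times the median error under every labeling.*

This beats every voting rule when $\beta<3/4$. For larger $\beta$, whether voting can be beaten depends on a parity condition.

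**Theorem 4.** *If $1/(1-\beta)$ is an even integer, then $c(\beta)=\beta/(2\beta-1)$. For every other $\beta\in(1/2,1)$, we have $c(\beta)<\beta/(2\beta-1)$.*

In particular $c(3/4)=3/2$, so Theorem 3 is sharp there. By monotonicity, Theorem 4 also gives $c(\beta)=1+\delta+O(\delta^2)$ as $\delta\to0$. Near the median the constant exceeds $3/2$.

**Theorem 5.** *There are nine classifiers, fifty examples and eight hard labelings with two properties. Under each labeling, at least five classifiers make only $16$ mistakes. Every prediction makes at least $25$ expected mistakes under one of the labelings. Hence $c(\beta)\ge25/16$ for $\beta\le5/9$.*

### 3.2 Discussion

In the game of [1], any mean accuracy above 50% lets the predictor beat random guessing. The corresponding threshold for the median is higher. A median accuracy of 68% can be useless by Theorem 5. Any median accuracy above $1/\sqrt2\approx70.7\%$ suffices by Theorem 3.

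Later work of Balsubramani and Freund [2, 3] uses the full matrix $\mathbf F$, but takes an error bound for each named classifier as input. Nature's feasible set is then convex. Here the predictor does not know which classifiers are good, and the sets $\{z:Q(z)\le r\}$ need not be convex. Spectral methods such as [4] also dispense with labels, but assume conditionally independent errors.

The closest earlier work is Hsu and Sabato's *robust distance approximation* [5], which poses problem (2) in a general metric space. Building on Nemirovsky and Yudin [6], they obtain factor $3$ by selecting an input point and factor $2$ by selecting any point of the space. Both are optimal in that generality. Minsker [7] proves the factor $2\beta/(2\beta-1)$ for the geometric median in a Banach space, which here is the majority vote. Related Euclidean guarantees are studied in Byzantine aggregation [8].

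The clipped vote of Theorem 1 is the coordinatewise trimmed mean. Its upper bound is known (see, e.g., [9, §4.2]), and we include the short proof for completeness. The example attaining equality in Theorem 4 is a regular simplex, a configuration also used for lower bounds in [5]. The factors compare as follows.

| $\beta$ | Majority vote [7] | Metric rule [5] | Best voting rule | $c(\beta)$ |
|---|---|---|---|---|
| $\downarrow1/2$ | $\infty$ | $2$ | $\infty$ | in $[1.5625,\,1.708]$ |
| $2/3$ | $4$ | $2$ | $2$ | in $[1.5,\,1.578]$ |
| $3/4$ | $3$ | $2$ | $1.5$ | $1.5$ |
| $5/6$ | $2.5$ | $2$ | $1.25$ | $1.25$ |

**More Than Two Labels.** Theorem 3 holds with the same constant for any finite label set. Predictions and labelings then assign a distribution to each example, and $d$ is again the probability of disagreement. The proofs of Lemma 2 and Theorem 3 are written to cover this case.

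## 4 A PAC Analysis of the Minimax Rule

### 4.1 An Algorithm and Its Guarantee

**Algorithm:** Fix $\eta\in(0,1/8]$. The predictor runs projected gradient descent on $g$ against approximate best responses of nature. To find a response, it tries every set of at most $8/\eta^2$ classifiers as a proxy for the unknown good set. Each trial is a convex quadratic program, specified in Appendix A.

**Analysis:** The result is nearly optimal for the given ensemble.

**Theorem 6.** *By solving $H^{O(1/\eta^2)}\,\mathrm{poly}(n/\eta)$ convex quadratic programs in $n$ variables, the algorithm finds $g$ with*
$$d(g,z)\le(1+10\eta)\,V\,Q(z)\qquad\text{for all } z.$$

Now fix a test set with unknown labels $z$. Suppose $H$ independent training runs each return a classifier whose test error exceeds $\epsilon$ with probability at most $p$. An adversary then replaces at most $\gamma H$ of these classifiers. Choose $\delta$ with $p+\gamma<\delta<1/2$, and let $\mathbf q$ be uniform.

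**Corollary 7.** *With probability at least $1-e^{-2H(\delta-p-\gamma)^2}$, the algorithm's test error is at most $(1+10\eta)(1+\sqrt\delta\,)\,\epsilon$.*

### 4.2 Discussion

Classical confidence boosting chooses among independent runs using fresh labeled examples [10]. Corollary 7 uses none. For $p=1/3$ and $\gamma=0$, its factor can be brought below $1.58$, whereas the bounds for the earlier rules in the table are at least $2$.

The use of small proxy sets adapts the core-set method of Bădoiu, Har-Peled and Indyk [11]. The number of programs is polynomial for fixed $\eta$, though the exponent is too large for practical use.

## 5 Extension to Abstention

We use Chow's cost model [12], as in [1, 13]. The predictor abstains on example $i$ with probability $p_i$, and pays $\alpha\in(0,1/2)$ when it does. Its loss is
$$\frac1n\sum_{i=1}^n\Big[p_i\alpha+\tfrac12(1-p_i)(1-g_iz_i)\Big].$$
Define $c(\beta,\alpha)$ as before, with this loss in place of $d(g,z)$ in (2).

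**Theorem 8.**

1. *For all $\beta>1/2$, we have $1\le c(\beta,\alpha)\le1/(1-\alpha)$.*
2. *If $\alpha\le\frac12-\frac{\delta}{1-2\delta}$, then $c(\beta,\alpha)=1$.*
3. *If $1/\delta$ is an even integer and $\alpha>\frac12-\frac{\delta}{2(1-\delta)}$, then $c(\beta,\alpha)>1$.*
4. *For every $\alpha$, the optimal factor for voting rules remains $\beta/(2\beta-1)$.*

**What Abstention Buys.** With $\alpha=3/8$, a predictor without labels can always do as well as the classifier at the 90th percentile of error. Parts 2 and 3 show that, as $\delta\to0$, the discount $1/2-\alpha$ needed for factor $1$ is of order $\delta$.

## 6 Conclusion

Unlabeled test data suffice to compete with the median member of an ensemble, at a smaller factor than metric arguments alone can give. This requires knowing which classifiers cast which votes. The vote counts are worst-case optimal only at the quantiles $1-1/(2k)$, $k\ge2$. The exact value of $c(\beta)$ at the remaining quantiles is open.

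## A Proofs

Splitting a classifier into identical copies that share its weight changes neither $Q$ nor $\mathbf a$. So, given finitely many labelings, we may choose for each $z$ a set $G(z)$ of weight *exactly* $\beta$ on which $d(h,z)\le Q(z)$. Its complement $B(z)$ has weight $\delta$.

**Proof of Theorem 1.** Fix an example and a label $y$, and let $f$ be the weight voting against $y$. The clipped vote differs from $y$ with probability $\min\{1,(f-\delta)_+/(2\beta-1)\}$. The weight within $G(z)$ voting against $y$ is at least $(f-\delta)_+$. Averaging over examples and over labels drawn from $z$ gives $d(g,z)\le\beta Q(z)/(2\beta-1)$.

For the converse, let $g$ be the rule's output when every $a_i$ equals $2\beta-1$. Take a hard $z$ with $n/2$ negative entries. Replacing $z$ by $-z$ if necessary, we have $d(g,z)\ge1/2$.

Give weight $\delta$ to the classifier $-z$. Spread weight $\beta$ uniformly over classifiers $h_u$, $u\in[0,1)$, defined as follows. Each $h_u$ is correct on all positive examples. It errs on the $j$th negative example exactly when the fractional part of $u+2j/n$ is below $\kappa$. Only finitely many of these classifiers are distinct, and each makes at most $\kappa n/2+1$ mistakes.

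The weight voting $+1$ is $\beta$ on positive examples and $\delta+\beta\kappa=\beta$ on negative ones. So every $a_i$ equals $2\beta-1$, as required. ∎

**Proof of Lemma 2.** Write $m=\pi(A)$ and fix an example. For each label $y$, let $A_y$ be the probability that $z\in A$ and the label is $y$. Define $B_y$ likewise for $z\notin A$. Put
$$\mu=1-\max_y(A_y+B_y),\qquad X=m-\max_yA_y.$$
We claim, with $0/0=0$, that
$$m(1-m)-\sum_yA_yB_y\ \ge\ m\mu-2mX+\frac{X^2}{\mu}.\tag{3}$$

Let $\ell$ maximize $A_y$, and let $k$ maximize $A_y+B_y$. Move mass $(A_k+B_k)-(A_\ell+B_\ell)$ from $B_k$ to $B_\ell$. This leaves $A_\ell+B_\ell-A_k\ge0$ at $B_k$. It exchanges the two totals, preserves $\mu$ and $X$, and does not decrease $\sum_yA_yB_y$. So we may assume that $\ell$ maximizes both quantities.

Then $Y:=\sum_{y\ne\ell}B_y$ equals $\mu-X$. The function $xy/(x+y)$ is concave and homogeneous, hence superadditive. Therefore
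$$\sum_{y\ne\ell}A_yB_y\le(1-\mu)\sum_{y\ne\ell}\frac{A_yB_y}{A_y+B_y}\le(1-\mu)\frac{XY}{\mu}.$$
Since $A_\ell B_\ell=(m-X)(1-m-Y)$, the left side of (3) is at least $(1-m)X+mY-XY/\mu$. Substituting $Y=\mu-X$ proves (3).

Now average (3) over the examples. For independent $z,z'\sim\pi$, the left side averages to
$$\mathbb E\big[\mathbf 1_A(z)\mathbf 1_{A^c}(z')\,d(z,z')\big]\le(1-m)t+m(M-t),$$
where the inequality is (1). The average of $\mu$ is $R$. The average $x$ of $X$ satisfies $x\le\mathbb E[d(h,z)\mathbf 1_A]\le t$. By Cauchy–Schwarz,
$$mR-2mx+\frac{x^2}{R}\le(1-2m)t+mM.\tag{4}$$

If $t\ge mR$, the lemma holds because $R-t\ge R-M>0$. Otherwise $x\le t<mR$. The left side of (4) decreases in $x$ on $[0,mR]$, so we may replace $x$ by $t$. This gives $m(R-M)\le t-t^2/R$. ∎

**Proof of Theorem 3.** By Proposition 11, it suffices to show that $R\le(1+\sqrt\delta)M$ for every prior. Assume $R>M$. For each $h$, apply Lemma 2 to $A_h=\{z:h\in G(z)\}$, with corresponding value $t_h$.

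Every $G(z)$ has weight $\beta$, so $\mathbb E_{\mathbf q}\,\pi(A_h)=\beta$ and $\mathbb E_{\mathbf q}\,t_h=\beta M$. Jensen's inequality gives
$$\beta R(R-M)\le\mathbb E_{\mathbf q}\big[t_h(R-t_h)\big]\le\beta M(R-\beta M).$$
This rearranges to $(R-M)^2\le(1-\beta)M^2$. ∎

Theorem 4 needs two lemmas. The first shows that when the voting bound is nearly tight, distant labelings typically have nearly disjoint bad sets. In both lemmas, the examples may carry arbitrary nonnegative weights in place of $1/n$.

**Lemma 9.** *Let $\pi$ be a distribution on a finite list of labelings. Suppose each entry $z$ has a number $r(z)$ and a set $G(z)$ of weight $\beta$ on which $d(h,z)\le r(z)$. Let $B(z)$ be the complement of $G(z)$. For independent $z,z'\sim\pi$,*
$$(2\beta-1)R+\tfrac12\,\mathbb E\big[d(z,z')\,\mathbf q(B(z)\cap B(z'))\big]\le\beta\,\mathbb E\,r(z).$$

*Proof.* Fix an example whose minority label has probability $s\le1/2$, breaking ties arbitrarily. For a classifier $h$, let $Y$ be the probability that the label is the minority one and $h\in B(z)$. Define $Y'$ likewise for the majority label. Then $Y\le s$ and $Y'\le1-s$, with $\mathbf q$-means $\delta s$ and $\delta(1-s)$.

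The probability that $h$ errs and lies in $G(z)$ is $s-Y$ if $h$ predicts the majority label, and $1-s-Y'$ otherwise. Write it as $s-Y-\frac{sY'}{1-s}+\sigma$, where
$$\sigma=\begin{cases}\dfrac{sY'}{1-s}&\text{if $h$ predicts the majority label,}\\[2mm] Y+(1-2s)\Big(1-\dfrac{Y'}{1-s}\Big)&\text{otherwise.}\end{cases}\tag{5}$$
Let $\bar\sigma$ be $\sigma$ averaged over $h\sim\mathbf q$ and summed over the examples with their weights. Then
$$(2\beta-1)R+\bar\sigma=\mathbb E_\pi\mathbb E_{\mathbf q}\big[d(h,z)\mathbf 1\{h\in G(z)\}\big]\le\beta\,\mathbb E\,r(z).\tag{6}$$
In both cases of (5), $\sigma\ge YY'$. Finally, $2YY'$ is the probability that two independent draws give different labels and have $h\in B(z)\cap B(z')$. ∎

**Lemma 10.** *Suppose $1/\delta$ is not an even integer, and let $N=\lfloor1/\delta\rfloor$. There is $C\in[1,1/\kappa)$, depending only on $\beta$, with the following property. For any ensemble and any hard labelings $u_1,\dots,u_N$, some $g$ has $d(g,u_k)\le C\,Q(u_k)$ for all $k$.*

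*Proof.* If $N\delta<1$, the sets $G(u_k)$ share a classifier, and $C=1$ works. So let $\delta=1/N$ with $N\ge3$ odd. Then $1/\kappa=(N-1)/(N-2)$. For each $j$ choose $h_j\in\bigcap_{k\ne j}G(u_k)$, and set
$$r_k=\max_{j\ne k}d(h_j,u_k)\le Q(u_k).$$

*Reduction to a compact family.* Discard the examples on which all $2N$ vectors agree, since they can be predicted without error. Group the rest by their sign pattern. A configuration is now a vector of weights on the nonconstant patterns in $\{-1,1\}^{2N}$. Let $\rho\ge0$ be the least number for which some $g$ has $d(g,u_k)\le\rho r_k$ for all $k$. We must bound $\rho$ uniformly below $1/\kappa$.

For distinct $j,k,l$, the triangle inequality along $h_j,u_k,h_l,u_j$ gives $d(h_j,u_j)\le2r_k+r_j$. If all radii vanish, then $\rho=0$. Otherwise rescale so that the largest radius is $r_j=1$. Predicting $h_j$ gives $\rho\le1+2\min_kr_k$. This is at most $1+1/N<1/\kappa$ if some $r_k\le1/(2N)$.

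The configurations with all $r_k\in[1/(2N),1]$ form a compact set, because each pattern separates some $h_j$ from some $u_k$ and so has weight at most $3$. On this set $\rho$ is continuous. It therefore suffices to prove $\rho<1/\kappa$ at each of its points.

*Excluding equality.* Suppose $\rho\ge1/\kappa$. By Proposition 11 and compactness of the simplex, some distribution $\pi$ on $u_1,\dots,u_N$ has $\kappa R\ge\sum_k\pi_kr_k$. Every $\pi_j$ is positive, since otherwise predicting $h_j$ would give $R\le\sum_k\pi_kr_k$.

Apply (6) to the uniform ensemble $h_1,\dots,h_N$, with $B(u_k)=\{h_k\}$. It forces $\bar\sigma=0$, and $d(h_j,u_k)=r_k$ for all $j\ne k$.

Consider a pattern of positive weight, on which $\sigma$ must vanish for every $h_j$. If $s=0$, some $h_j$ predicts the minority label, since the pattern is nonconstant. Then $\sigma=1-\pi_j>0$, which is impossible. So $s>0$. If $h_j$ agreed with $u_j$ on this pattern, either case of (5) would give $\sigma>0$. Hence $h_j=-u_j$ on every pattern of positive weight.

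It follows that $d(h_j,u_k)$ is the weight on which $u_j$ and $u_k$ agree. This is symmetric in $j$ and $k$, so all radii equal one number $r$.

Among an odd number $N$ of signs, at least a fraction $(N-1)/(2N)$ of the pairs agree. If $W$ is the total weight, then $r\ge W(N-1)/(2N)$, while $R\le W/2$. So
$$\frac Rr\le\frac N{N-1}<\frac{N-1}{N-2}=\frac1\kappa,$$
a contradiction. ∎

**Proof of Theorem 4.** Theorem 1 gives $c(\beta)\le1/\kappa$.

*The even case.* Suppose $N=1/\delta$ is an even integer. Take as examples all $x\in\{-1,1\}^N$ with $\sum_jx_j=0$. Use the uniform ensemble $h_j(x)=-x_j$ and the labelings $z^k(x)=x_k$. For $j\ne k$,
$$d(h_j,z^k)=\frac{N/2-1}{N-1}=\frac\kappa2,$$
so $Q(z^k)\le\kappa/2$. The labelings sum to zero, so every $g$ has error at least $1/2$ on one of them. Thus $c(\beta)=1/\kappa$.

*All other cases.* Suppose $1/\delta$ is not an even integer, yet $c(\beta)=1/\kappa$. Then there is a sequence of ensembles and priors with $M>0$ and $R/M\to1/\kappa$. Rescale the example weights so that $M=1$. Lemma 9 gives
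$$\mathbb E\big[d(z,z')\,\mathbf q(B(z)\cap B(z'))\big]\to0.$$

Let $N=\lfloor1/\delta\rfloor$. Among any $N+1$ sets of weight $\delta$, two overlap in weight at least $((N+1)\delta-1)/\binom{N+1}2>0$. Hence independent draws $z_0,\dots,z_N$ from the prior satisfy
$$\mathbb E\min_{j<k}d(z_j,z_k)\to0.$$

Fix $\eta\in(0,1/4)$. Far enough along the sequence, this minimum exceeds $\eta$ with probability less than $\eta^N$. Then there are $N$ centers whose $\eta$-neighborhoods cover prior mass at least $1-\eta$. Indeed, otherwise each of $z_1,\dots,z_N$ would avoid the neighborhoods of all earlier draws with conditional probability greater than $\eta$.

Round each center $v$ to a hard vector $u=\operatorname{sgn}(v)$. Since $d(v,u)\le d(v,z)$ for all $z$, any $z$ covered by $v$ has
$$d(z,u)\le2\eta,\qquad Q(u)\le Q(z)+2\eta.$$
Take $g$ and $C$ from Lemma 10 for the rounded centers. Every covered $z$ satisfies
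$$d(g,z)\le C\,Q(z)+2\eta(C+1).$$

Because $M=1$, some covered labeling has $Q\le2$. Its rounded center $u$ has $Q(u)\le3$. By (1), every $z$, covered or not, satisfies
$$d(g,z)\le d(g,u)+Q(u)+Q(z)\le Q(z)+3(C+1).$$
Averaging over the prior gives $R\le C+5\eta(C+1)$. For small $\eta$, this contradicts $R\to1/\kappa>C$. ∎

**Proof of Theorem 5.** The examples are four copies of each singleton in $\{1,\dots,5\}$ and three numbered copies of each pair. This gives $20+30=50$ examples. The labelings are:

- $z^k$, for $k=1,\dots,5$, which is $+1$ exactly on the sets containing $k$;
- $w^j$, for $j=1,2,3$, which is $-1$ exactly on the $j$th copy of each pair.

On every example, four of the eight labelings are positive. So every prediction averages $25$ expected mistakes over them.

The ensemble consists of four copies of $h_0\equiv-1$ and classifiers $h_1,\dots,h_5$. Here $h_k$ equals $+1$ on singletons and agrees with $z^k$ on pairs.

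Under $z^k$, each copy of $h_0$ makes $4+4\cdot3=16$ mistakes, and $h_k$ errs on exactly $16$ singleton examples. Under $w^j$, each of $h_1,\dots,h_5$ errs once on each of the four pairs containing its index and twice on each of the other six. This is again $16$ mistakes. ∎

**Proof of Theorem 6.** If classifiers of total weight at least $\beta$ are identical on the test set, output their common prediction. Its error equals $Q(z)$ for every $z$. Otherwise every set of weight at least $\beta$ contains two distinct vectors, so $Q(z)\ge1/(2n)$ for all $z$. Put
$$\rho(g)=\max_z\frac{d(g,z)}{Q(z)}\ge1,\qquad\zeta=\frac\eta{2n},\qquad\|v\|^2=\frac1{4n}\sum_iv_i^2.$$

*Nature's response.* Given $g$, enumerate a classifier $h_0$, a set $S$ of at most $8/\eta^2$ classifiers, and multiples $r,t,e$ of $\zeta$ in $[0,2]$. Whenever feasible, let $z_S$ minimize $\|z-h_0\|^2$ over $z\in[-1,1]^n$ subject to
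$$d(g,z)\ge e,\qquad t-\zeta\le d(h_0,z)\le t,\qquad d(h,z)\le r\ \text{ for } h\in S.$$
Return the candidate with the largest $d(g,z)/Q(z)$. We show that this ratio is at least $(1-4\eta)\rho(g)$.

Let $z^*$ attain $\rho(g)$. Write $r^*=Q(z^*)$ and $G=\{h:d(h,z^*)\le r^*\}$, and note that $\zeta\le\eta r^*$. Take $h_0\in G$. Obtain $r$ and $t$ by rounding $r^*$ and $d(h_0,z^*)$ up to the grid, and $e$ by rounding $d(g,z^*)$ down. For every $S\subseteq G$, the point $z^*$ is feasible, so
$$\|z_S-h_0\|^2\le\|z^*-h_0\|^2\le d(h_0,z^*)\le r.$$

Start from $S=\emptyset$. While some $h\in G$ has $d(h,z_S)>(1+2\eta)r$, pass to $S'=S\cup\{h\}$. Since $\|h-h_0\|^2=d(h,h_0)\le2r$, Cauchy–Schwarz gives
$$\begin{aligned}\eta r&<\big[d(h,z_S)-d(h,z_{S'})\big]-\big[d(h_0,z_S)-d(h_0,z_{S'})\big]\\&\le2\sqrt{2r}\,\|z_S-z_{S'}\|.\end{aligned}$$
The point $z_S$ is the projection of $h_0$ onto a convex set containing $z_{S'}$. Hence
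$$\|z_{S'}-h_0\|^2\ge\|z_S-h_0\|^2+\|z_S-z_{S'}\|^2>\|z_S-h_0\|^2+\frac{\eta^2r}8.$$
So the process stops with $|S|\le8/\eta^2$. At that point $Q(z_S)\le(1+2\eta)(1+\eta)r^*$. Also $d(g,z_S)\ge(1-\eta)\,d(g,z^*)$, because $d(g,z^*)\ge r^*$. These two bounds prove the claim.

*The predictor.* Let $z_\tau$ be the response to the iterate $g_\tau$, and set $\ell_\tau(g)=d(g,z_\tau)/Q(z_\tau)$. These affine functions have Euclidean gradient norm at most $L=\sqrt n$. The cube has diameter $D=2\sqrt n$.

Projected gradient descent with step $D/(L\sqrt T)$ has regret at most $DL\sqrt T$ over $T$ rounds [14]. With $T=\lceil4n^2/\eta^2\rceil$, the iterate minimizing $\ell_\tau(g_\tau)$ therefore has $\ell_\tau(g_\tau)\le V+\eta$. Output this iterate. It satisfies
$$\rho(g_\tau)\le\frac{V+\eta}{1-4\eta}\le(1+10\eta)V.\qquad∎$$

**Proof of Corollary 7.** By Hoeffding's inequality, with the stated probability at most $(\delta-\gamma)H$ runs fail. After the replacements, at most $\delta H$ classifiers have error above $\epsilon$, so $Q(z)\le\epsilon$. Apply Theorems 3 and 6. ∎

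## B Analysis of the Abstain Game

This appendix proves Theorem 8. With abstention, the Bayes loss of a prior is $R_\alpha=\frac1n\sum_i\min(\alpha,s_i)$. By Proposition 11, upper bounds follow from comparing $R_\alpha$ with $M$.

**Part 1.** For an ensemble with one classifier $h$, the labeling $z=h$ forces the predictor to output $h$ and never abstain. So the factor is at least $1$.

For $s\le1/2$, we have $(1-\alpha)\min(\alpha,s)\le s(1-s)$. Thus, by (1),
$$(1-\alpha)R_\alpha\le\tfrac12\,\mathbb E\,d(z,z')\le M.$$

**Part 2.** Put $\theta=2\beta-1$. The hypothesis says that $0<\alpha\le1-1/(2\theta)$. Fix a prior $\pi$. Let $x_i(z)$ be the probability under $z$ of the label that is in the minority under $\pi$ at example $i$. For every prior $\pi'\le\pi/\theta$,
$$\mathbb E_{\pi'}x_i\in[l_i,u_i],\qquad l_i=\frac{s_i-1+\theta}\theta,\qquad u_i=\frac{s_i}\theta.$$

Let $L_i$ be the affine function that agrees with $\min(x,1-x)$ at $l_i$ and $u_i$. By concavity, it lies below $\min(x,1-x)$ on this interval. If $u_i\le1/2$, then $L_i(s_i)=s_i$. Otherwise, since $s_i=s_il_i+(1-s_i)u_i$,
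$$L_i(s_i)=s_il_i+(1-s_i)(1-u_i)=1-\frac{2s_i(1-s_i)}\theta\ge\alpha.$$
So the function $f(z)=\frac1n\sum_iL_i(x_i(z))-Q(z)$ satisfies $\mathbb E_\pi f\ge R_\alpha-M$.

If $\pi'\le\pi/\theta$ is supported on $A_h=\{z:h\in G(z)\}$, then the average of the $L_i(\mathbb E_{\pi'}x_i)$ is at most the Bayes error of $\pi'$. Therefore
$$\mathbb E_{\pi'}f\le\mathbb E_{\pi'}\big[d(h,z)-Q(z)\big]\le0.\tag{7}$$

Suppose $\mathbb E_\pi f>0$, and put $U_h=\mathbb E_\pi[f_+\mathbf 1_{A_h}]/\mathbb E_\pi f_+$. Both $U_h$ and $\pi(A_h)$ lie in $[0,1]$ and have $\mathbf q$-mean $\beta$. Hence some $h$ satisfies
$$U_h\,\pi(A_h)\ge U_h+\pi(A_h)-1\ge\theta.$$
Let $\phi=\mathbf 1_{A_h}\big(\mathbf 1_{f>0}+U_h\mathbf 1_{f\le0}\big)$. Then $0\le\phi\le1$, $\mathbb E_\pi\phi\ge\theta$, and $\mathbb E_\pi[\phi f]\ge U_h\,\mathbb E_\pi f>0$. The prior $\pi'\propto\phi\pi$ contradicts (7). Thus $R_\alpha\le M$.

**Part 3.** In the even-case construction for Theorem 4, the uniform prior has $R_\alpha=\alpha$ and $M\le\kappa/2=\frac12-\frac{\delta}{2(1-\delta)}$.

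**Part 4.** Put weight $\beta$ on the all-positive classifier and weight $\delta$ on its negation. Every $a_i$ equals $2\beta-1$, and the all-positive labeling has $Q=0$. So a voting rule with a finite factor never abstains on this vote vector. The lower bound of Theorem 1 uses the same vote vector and therefore still applies. The clipped vote attains it. ∎

## C Minimax Duality

**Proposition 11.** *Let $Z$ be a family of labelings, $r:Z\to[0,\infty)$, and $C\ge0$. Some $g$ satisfies $d(g,z)\le C\,r(z)$ for all $z\in Z$ if and only if every finitely supported distribution $\pi$ on $Z$ satisfies*
$$\min_g\mathbb E_\pi\, d(g,z)\le C\,\mathbb E_\pi\, r(z).$$
*The same holds for any finite label set, and for the loss with abstention.*

*Proof.* Necessity follows by averaging. For sufficiency, describe a strategy by its distribution over outputs on each example. The strategies form a compact convex set, and the loss against each $z$ is affine on it.

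For finite $Z$, apply von Neumann's minimax theorem to the payoff $\mathbb E_\pi[d(g,z)-C\,r(z)]$. For general $Z$, the closed sets $\{g:d(g,z)\le C\,r(z)\}$ then have the finite intersection property. By compactness, they have a common point. ∎
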